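\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Talagrand's Correlation Inequality on Higher Levels\\
and on Arbitrary Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that if two increasing functions of independent real random
variables have variance $1$ and covariance $\gamma$, then for
$1\le d\le\log(1/\gamma)$ the overlap of their Fourier (Efron--Stein)
expansions on level $d$, taken in absolute value, is at most
$\gamma(C\log(1/\gamma)/d)^d$. The constant $C$ is universal, and the
bound is tight up to its value. The case $d=1$ shows that Talagrand's
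correlation inequality holds with no loss for every biased measure
and for the continuous cube, and we find its asymptotically optimal
constant. We also prove a stability version of Harris' inequality for
the low-degree parts of the functions. The proofs rest on
inequalities for the noise operator that do not depend on the
measure. One of them states that Borell's reverse hypercontractive
inequality with equal exponents holds on every product space exactly
as on the uniform cube.
\end{abstract}

\section{Introduction}

\begin{definition}
Let $(\Omega,\mu)=\prod_{i=1}^n(\Omega_i,\mu_i)$ be a product of
probability spaces. Write $E_i$ for averaging over the $i$-th
coordinate, and $L_i=I-E_i$. The Efron--Stein expansion~\cite{ES} of
$f\in L^2(\mu)$ is the orthogonal expansion
\[
f=\sum_{S\subset[n]}f_S,\qquad
f_S=\prod_{i\in S}L_i\prod_{i\notin S}E_i\,f .
\]
For $f,g\in L^2(\mu)$, the first-level inner product and the overlap
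on level $d$ are
\[
W(f,g)=\sum_{i=1}^n\E[f_{\{i\}}g_{\{i\}}],\qquad
O_d(f,g)=\sum_{|S|=d}\E|f_Sg_S| .
\]
\end{definition}

On the discrete cube with the biased measure $\mu_p$ this is the
Fourier--Walsh expansion: $f_S=\hat f(S)\chi_S$, where
$\chi_S=\prod_{i\in S}(x_i-p)/\sqrt{p(1-p)}$. There
$O_d(f,g)=\sum_{|S|=d}|\hat f(S)\hat g(S)|$. For increasing sets
$A,B$ we have $W(1_A,1_B)=p(1-p)\sum_iI_i(A)I_i(B)$, where the
influence $I_i(A)$ is the probability that flipping $x_i$ changes
$1_A(x)$.

Harris' inequality~\cite{Harris} says that increasing
functions\footnote{Whenever we speak of increasing functions, each
$\Omega_i$ is a Borel subset of $\mathbb{R}$ with an arbitrary Borel
probability measure, and ``increasing'' means non-decreasing in every
coordinate. Logarithms are natural, and expressions such as
$\gamma\log^d(1/\gamma)$ and $w/\log(e/w)$ are read as $0$ at $0$.}
on a product space have non-negative covariance. On the discrete
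cube, equality holds only when they depend on disjoint sets of
coordinates. Talagrand~\cite{Talagrand} made this quantitative for
increasing sets in the uniform cube: their covariance is at least
$cW/\log(e/W)$. Keller~\cite{Keller} transferred this and several
other inequalities to $\mu_p$ by a reduction to the uniform measure,
at the price of a factor of about $p\log(1/p)$, and asked which of
his results extend to the continuous cube. De, Nadimpalli and
Servedio~\cite{DNS} removed the dependence on the measure, at the
price of a second logarithm.

\medskip

Two questions remain. The first is whether either price has to be
paid. The second arises because for small $p$ the first level may
carry almost no information. Let $f=g$ be the number of triangles in
the random graph $G(m,1/m)$, normalized to have variance $1$. Then
$\Cov(f,g)=1$, but $W(f,g)=O(1/m)$: almost all the weight is on level
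$3$. A correlation inequality for small $p$ should therefore involve
the higher levels. On those levels, however, the coefficients of an
increasing function can have either sign, and the terms of
$\Cov(f,g)=\sum_{S\ne\emptyset}\E[f_Sg_S]$ can cancel.

\medskip

We answer both questions by showing that on the low levels the
cancellation is limited, by an amount that does not depend on the
measure.

\begin{theorem}\label{Thm:Main}
Let $f,g$ be increasing functions of variance $1$ on a product space,
and let $\gamma=\Cov(f,g)$. For every integer
$1\le d\le\log(1/\gamma)$,
\[
O_d(f,g)\le 3\gamma\Big(\frac{200\log(1/\gamma)}{d}\Big)^d .
\]
Consequently, for every $d\ge1$ there is $c_d>0$, depending only on
$d$, such that
\[
\Cov(f,g)\ge c_d\,\frac{O_d(f,g)}{\log^d\big(e/O_d(f,g)\big)} .
\]
\end{theorem}

\noindent For every fixed $p$, the first inequality is tight on the
cubes $(\{0,1\}^n,\mu_p)$, up to the values of the constants $3$ and
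$200$. Since $W\le O_1$, the case $d=1$ contains Talagrand's
inequality. For that inequality we obtain the asymptotically optimal
constant.

\begin{theorem}\label{Thm:First}
Let $f,g$ be increasing functions of variance $1$ on a product space,
and let $w=W(f,g)$. Then
\[
\Cov(f,g)\ge\frac{w}{4\log(e/w)},\qquad\mbox{and}\qquad
\Cov(f,g)\ge\Big(\frac12-o(1)\Big)\frac{w}{\log(1/w)}
\quad\mbox{as }w\to0,
\]
where the $o(1)$ term depends only on $w$. The constant $1/2$ is
optimal on the cubes $(\{0,1\}^n,\mu_p)$, for every fixed $p$.
\end{theorem}

The next theorem is a robust form of the equality case of Harris'
inequality. The low-degree parts of almost uncorrelated increasing
functions use almost disjoint sets of coordinates, if the division of
the coordinates is allowed to depend on the point.

\begin{theorem}\label{Thm:Stability}
Let $f,g$ be increasing functions of variance $1$ on a product space,
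and let $\gamma=\Cov(f,g)$. There is a measurable map
$x\mapsto J(x)\subset[n]$ such that for every $d\ge1$,
\begin{equation}\label{Eq:Stability}
\E_x\Bigg[\sum_{\substack{|S|\le d\\ S\not\subset J(x)}}f_S(x)^2+
\sum_{\substack{|S|\le d\\ S\cap J(x)\ne\emptyset}}g_S(x)^2\Bigg]
\le 2000^d\sqrt{\gamma}.
\end{equation}
On the uniform discrete cube, $J$ can be taken to be constant.
\end{theorem}

\noindent The bound is effective for $d\le c\log(1/\gamma)$, and this
range is optimal up to the value of $c$. For small $p$, the
dependence of $J$ on $x$ cannot be avoided.

\medskip

The usual tool for such statements is the Bonami--Beckner inequality,
which degenerates as $p\to0$. We replace it by inequalities for the
noise operator $T_\rho a=\sum_S\rho^{|S|}a_S$ that hold for all
non-negative functions on all product spaces. The first one bounds
the cancellation in the formula
$\langle a,T_\rho b\rangle=\sum_S\rho^{|S|}\E[a_Sb_S]$.

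\begin{theorem}\label{Thm:Cancellation}
Let $a,b\ge0$ be functions on a product space with
$\|a\|_2=\|b\|_2=1$. For $0<\rho<1/34$,
\[
\langle a,T_\rho b\rangle\le\sum_S\rho^{|S|}\,\E|a_Sb_S|\le
\langle a,T_\rho b\rangle^{1-34\rho}.
\]
\end{theorem}

\noindent The second one was proved for the uniform cube by
Borell~\cite{Borell}.

\begin{theorem}\label{Thm:Borell}
Let $a,b\ge0$ be square integrable functions on a product space. For
$0<\rho<1$,
\[
\langle a,T_\rho b\rangle\ge\|a\|_{1-\rho}\|b\|_{1-\rho}.
\]
The exponent $1-\rho$ cannot be increased on any non-trivial product
space.
\end{theorem}

\noindent In particular, two sets of measure $\alpha$ satisfy
$\langle 1_A,T_\rho1_B\rangle\ge\alpha^{2/(1-\rho)}$. The
measure-independent bound of Mossel, Oleszkiewicz and Sen~\cite{MOS}
has the exponent $2+\Theta(\sqrt\rho)$ as $\rho\to0$. In our
application, the difference between $\sqrt\rho$ and $\rho$ is the
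difference between two logarithms and one.

\medskip

Section~\ref{Sec:Noise} contains the proofs of
Theorems~\ref{Thm:Cancellation} and~\ref{Thm:Borell}. In
Section~\ref{Sec:Applications} we deduce
Theorems~\ref{Thm:Main}--\ref{Thm:Stability}, examine their
tightness, and apply them to random graphs. Earlier work and open
questions are discussed in Section~\ref{Sec:Discussion}.

\section{The Noise Inequalities}\label{Sec:Noise}

\subsection{Upper Bound on the Cancellation in
$\langle a,T_\rho b\rangle$}

Let $R\subset[n]$ contain each coordinate independently with
probability $\rho$, and let $z$ be distributed according to
$\prod_{i\in R}\mu_i$. Denote by $a_{R\to z}$ the function of the
coordinates outside $R$ obtained from $a$ by substituting $z$, and
set
\[
K_{\rho,q}(a,b)=\E_{R,z}\big[\|a_{R\to z}\|_q\,\|b_{R\to z}\|_q\big].
\]
For $a,b\ge0$ we have
$K_{\rho,1}(a,b)=\E_R\sum_{S\subset R}\E[a_Sb_S]=\langle a,T_\rho b\rangle$.
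We show that a small increase in $q$ pays for inserting absolute
values. A somewhat larger increase pays for replacing $a$ and $b$ by
their square functions
\[
\mathcal{S}_\rho a(x)=\Big(\sum_S\rho^{|S|}|a_S(x)|^2\Big)^{1/2}.
\]

\begin{theorem}\label{Thm:Restriction}
Let $a,b$ be real square integrable functions on a product space.
\begin{itemize}
\item[(a)] If $0<\rho\le1/17$ and $q=1+17\rho$, then
$\sum_S\rho^{|S|}\E|a_Sb_S|\le K_{\rho,q}(a,b)$.
\item[(b)] If $0<\rho\le1/49$ and $q=1+7\sqrt\rho$, then
$\E[\mathcal{S}_\rho a\cdot\mathcal{S}_\rho b]\le K_{\rho,q}(a,b)$.
\end{itemize}
\end{theorem}

\noindent We first treat a single coordinate, for functions with
values in an $L^q$ space. The general case will follow by induction.

\subsubsection{The case of a single coordinate}

Fix $1<q\le2$, a probability measure $\pi$, and a non-zero
finite-dimensional Euclidean space $V$ with norm $|\cdot|$. Let
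$X=L^q(\pi;V)$, with norm $\|\cdot\|$. For $e,h\in X$, we write
$\|(e,h)\|$ for the norm of the pair in $L^q(\pi;V\oplus V)$.

\begin{lemma}\label{Lem:Convexity}
Let $a$ be a square integrable $X$-valued random variable whose mean
$e=\E a$ has norm $1$. Put $h=a-e$ and $u=\|h\|$. There are real
random variables $\xi,\kappa$ such that:
\begin{itemize}
\item[(i)] $\E\xi=0$, $\ |\xi|\le u$, and $|1+\xi|\le\|a\|$;
\item[(ii)] $\frac12\min(u^2,u)\le\kappa\le u$;
\item[(iii)] $\|(e,\delta h)\|\le1+\delta\kappa$ for all $0\le\delta\le1$;
\item[(iv)] $(\E\|a\|^q)^{1/q}\ge1+\frac{q-1}{4}\,\E\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\max(|e|,|h|)$ pointwise, and define
\[
\xi=\int|e|^{q-2}\langle e,h\rangle\,d\pi,\qquad
D=\int|h|^2M^{q-2}\,d\pi,\qquad \kappa=\min(D,u).
\]
The first integrand is read as $0$ where $e=0$, and the second where
$h=0$.

\medskip\noindent
(i) The functional $y\mapsto\int|e|^{q-2}\langle e,y\rangle d\pi$ has
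norm $1$ on $X$. It maps $e$ to $1$, $h$ to $\xi$, and $a$ to
$1+\xi$. Since $\E h=0$, all three assertions follow.

\medskip\noindent
(ii) By H\"older's inequality,
\[
u^q=\int\big(|h|^2M^{q-2}\big)^{q/2}M^{q(2-q)/2}d\pi
\le D^{q/2}\|M\|_q^{q(2-q)/2}.
\]
As $\|M\|_q\le1+u$ and $0\le2-q\le1$, we get $u^2\le D(1+u)$. Hence
$\kappa\ge u^2/(1+u)\ge\frac12\min(u^2,u)$.

\medskip\noindent
(iii) Pointwise,
\[
(|e|^2+\delta^2|h|^2)^{q/2}\le|e|^q+\delta|h|^2M^{q-2}.
\]
This follows from the concavity of $y\mapsto y^{q/2}$ where
$|h|\le|e|$, and from its subadditivity where $|h|>|e|$. Since
$\|(e,\delta h)\|\ge1$, integration gives
$\|(e,\delta h)\|\le\|(e,\delta h)\|^q\le1+\delta D$. The triangle
inequality gives $\|(e,\delta h)\|\le1+\delta u$.

\medskip\noindent
(iv) At a point where $h\ne0$, the function $t\mapsto|e+th|^q$ has an
absolutely continuous derivative on $[0,1]$, because $q>1$. Wherever
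$e+th\ne0$, its second derivative is at least
\[
q(q-1)|e+th|^{q-2}|h|^2\ge q(q-1)\frac{|h|^2M^{q-2}}{1+t}.
\]
Since $\int_0^1\frac{1-t}{1+t}dt=2\log2-1>\frac38$, Taylor's formula
and integration with respect to $\pi$ give
$\|a\|^q\ge1+q\xi+\frac38q(q-1)D$. Thus $N=(\E\|a\|^q)^{1/q}$
satisfies $N\ge1$ and
\[
\frac{N^q-1}{q}\ge\frac38(q-1)\E\kappa .
\]
If $N\le2$, the left hand side is at most
$(N^2-1)/2\le\frac32(N-1)$, and (iv) follows. If $N>2$, then
$\E\kappa\le\E u\le N+1\le3(N-1)$, and (iv) follows again.
\end{proof}

\begin{proposition}\label{Prop:One}
Let $a,b$ be square integrable $X$-valued random variables on the
same probability space, and let
\[
\mathcal{R}=\rho\,\E\big[\|a\|\|b\|\big]
+(1-\rho)(\E\|a\|^q)^{1/q}(\E\|b\|^q)^{1/q}.
\]
\begin{itemize}
\item[(a)] If $0<\rho\le1/17$ and $q=1+17\rho$, then
\[
\|\E a\|\|\E b\|+\rho\,\E\big[\|a-\E a\|\|b-\E b\|\big]\le\mathcal{R}.
\]
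\item[(b)] If $0<\rho\le1/49$ and $q=1+7\sqrt\rho$, then
\[
\E\Big[\big\|(\E a,\sqrt\rho\,(a-\E a))\big\|\cdot
\big\|(\E b,\sqrt\rho\,(b-\E b))\big\|\Big]\le\mathcal{R}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
By continuity we may assume that the means are non-zero, and by
homogeneity that $\|\E a\|=\|\E b\|=1$. Let $u,\xi,\kappa$ and
$u',\xi',\kappa'$ be the variables of Lemma~\ref{Lem:Convexity} for
$a$ and for $b$. We claim that
\begin{equation}\label{Eq:Pointwise}
\|a\|\|b\|\ge1+\xi+\xi'+uu'-4(\kappa+\kappa').
\end{equation}
By symmetry, assume that $u'\le u$. If $u'\le1$, then
$uu'\le\min(u^2,u)\le2\kappa$ by (ii), and by (i),
\[
\|a\|\|b\|\ge(1+\xi)(1+\xi')\ge1+\xi+\xi'-uu'
\ge1+\xi+\xi'+uu'-4\kappa .
\]
If $u'>1$, then $u\le2\kappa$ and $u'\le2\kappa'$, and by the
triangle inequality,
\[
\|a\|\|b\|\ge(u-1)(u'-1)=1+u+u'+uu'-2(u+u').
\]
As $u\ge\xi$ and $u'\ge\xi'$, this proves~(\ref{Eq:Pointwise}).

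Put $k=\E\kappa+\E\kappa'$. By (iv), the product of the two $q$-th
moment norms in $\mathcal{R}$ is at least $1+(q-1)k/4$. Taking
expectations in~(\ref{Eq:Pointwise}), we obtain
\[
\mathcal{R}\ge1+\rho\,\E[uu']+\beta k,\qquad\mbox{where}\quad
\beta=\frac{(1-\rho)(q-1)}{4}-4\rho .
\]
In case (a) we have $\beta=\rho\,(17(1-\rho)/4-4)\ge0$, which proves
the assertion. In case (b), with $\delta=\sqrt\rho\le1/7$, we have
$\beta=\delta\,(7(1-\delta^2)/4-4\delta)\ge\delta$. By (iii) and
(ii), the left hand side of (b) is at most
\[
\E[(1+\delta\kappa)(1+\delta\kappa')]\le1+\delta k+\rho\,\E[uu']
\le\mathcal{R}. \qedhere
\]
\end{proof}

\subsubsection{The general case}

\begin{proof}[Proof of Theorem~\ref{Thm:Restriction}]
We use induction on $n$. For $n=0$ both assertions are equalities.
Regard $E_1a$, and $L_1a$ with $x_1$ fixed, as functions of
$x_2,\ldots,x_n$, and similarly for $b$. Let $(R',z)$ be the random
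restriction of these $n-1$ coordinates. For almost every $(R',z)$,
the maps
\[
\mathbf{a}(x_1)=a(x_1,z,\cdot),\qquad \mathbf{b}(x_1)=b(x_1,z,\cdot)
\]
are square integrable random variables on $\Omega_1$, with values in
the $L^q$ space of the remaining coordinates. Let
$\mathcal{R}(R',z)$ be the quantity of Proposition~\ref{Prop:One} for
$\mathbf{a},\mathbf{b}$. Its two terms correspond to the events
$1\in R$ and $1\notin R$, so
\begin{equation}\label{Eq:Split}
\E_{R',z}\,\mathcal{R}(R',z)=K_{\rho,q}(a,b).
\end{equation}

\noindent(a) Split the sum according to whether $1\in S$, and apply
the induction hypothesis to each part:
\begin{align*}
\sum_S\rho^{|S|}\E|a_Sb_S|
&\le K_{\rho,q}(E_1a,E_1b)+\rho\,\E_{x_1}K_{\rho,q}(L_1a,L_1b)\\
&=\E_{R',z}\Big[\|\E\mathbf{a}\|\|\E\mathbf{b}\|+\rho\,\E_{x_1}
\big[\|\mathbf{a}-\E\mathbf{a}\|\|\mathbf{b}-\E\mathbf{b}\|\big]\Big].
\end{align*}
Proposition~\ref{Prop:One}(a) and~(\ref{Eq:Split}) complete the step.

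\medskip\noindent
(b) We prove the assertion for functions with values in any
finite-dimensional Euclidean space $V$. For fixed $x_1$, consider the
$(V\oplus V)$-valued function $\tilde a=(E_1a,\sqrt\rho\,L_1a)$ of
$x_2,\ldots,x_n$, and define $\tilde b$ in the same way. Then
$\mathcal{S}_\rho a(x_1,\cdot)=\mathcal{S}_\rho\tilde a$. By the
induction hypothesis,
\[
\E[\mathcal{S}_\rho a\cdot\mathcal{S}_\rho b]
\le\E_{x_1}K_{\rho,q}(\tilde a,\tilde b).
\]
The right hand side is the average over $(R',z)$ of the left hand
side of Proposition~\ref{Prop:One}(b) for $\mathbf{a},\mathbf{b}$.
That proposition and~(\ref{Eq:Split}) complete the step.
\end{proof}

Now let $a,b\ge0$, let $1\le q\le2$, and let
$2(q-1)/q\le\theta\le1$. On a probability space we have
$\|\cdot\|_q\le\|\cdot\|_1^{1-\theta}\|\cdot\|_2^\theta$, so
H\"older's inequality gives
$K_{\rho,q}\le K_{\rho,1}^{1-\theta}K_{\rho,2}^\theta$. By the
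Cauchy--Schwarz inequality, $K_{\rho,2}(a,b)\le\|a\|_2\|b\|_2$.
Therefore
\begin{equation}\label{Eq:Holder}
K_{\rho,q}(a,b)\le\langle a,T_\rho b\rangle^{1-\theta}
\big(\|a\|_2\|b\|_2\big)^\theta .
\end{equation}
Together with Theorem~\ref{Thm:Restriction}(a), the choice
$\theta=34\rho$ proves the upper bound in
Theorem~\ref{Thm:Cancellation}. The lower bound is the triangle
inequality.

\begin{remark}
If $a\ge0$ is increasing and $b\ge0$ is decreasing, then Harris' and
Jensen's inequalities give $K_{\rho,q}(a,b)\le\|a\|_q\|b\|_q$. For
such pairs and $\rho\le1/17$, Theorem~\ref{Thm:Restriction}(a) is
therefore a two-function Bonami--Beckner inequality valid for every
product measure:
$\sum_S\rho^{|S|}\E|a_Sb_S|\le\|a\|_{1+17\rho}\|b\|_{1+17\rho}$.
\end{remark}

\subsection{Lower Bound on $\langle a,T_\rho b\rangle$}

We begin by characterizing the pairs of exponents for which reverse
hypercontractivity holds on all product spaces at once. For $0<r<1$,
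let $\psi_r(x)=x-1-(x^r-1)/r$.

\begin{proposition}\label{Prop:Region}
Let $\rho,r,r'\in(0,1)$. The inequality
$\langle a,T_\rho b\rangle\ge\|a\|_r\|b\|_{r'}$ holds for all square
integrable $a,b\ge0$ on all product spaces if and only if
\begin{equation}\label{Eq:Region}
\psi_r(x)+\psi_{r'}(y)+\rho(x-1)(y-1)\ge0\qquad\mbox{for all }x,y\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Consider a single $p$-biased bit, with $a(0)=b(0)=1$, $a(1)=x$ and
$b(1)=y$. Then $\langle a,T_\rho b\rangle-\|a\|_r\|b\|_{r'}$ is $p$
times the left hand side of~(\ref{Eq:Region}), plus $O(p^2)$. Hence
the condition is necessary.

Conversely, assume~(\ref{Eq:Region}), and rewrite it as
\[
(1-\rho)(x+y-1)+\rho xy\ge1+\frac{x^r-1}{r}+\frac{y^{r'}-1}{r'} .
\]
Suppose first that $n=1$. We may assume that
$\|a\|_r=\|b\|_{r'}=1$. Then $\E a,\E b\ge1$, so
$\E a\,\E b\ge\E a+\E b-1$. Thus
\[
\langle a,T_\rho b\rangle=(1-\rho)\E a\,\E b+\rho\,\E[ab]
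\ge\E\big[(1-\rho)(a+b-1)+\rho ab\big]\ge1 .
\]
For general $n$ we use the standard induction. We have
$\langle a,T_\rho b\rangle=\E[a(x)b(y)]$, where $y$ is obtained from
$x$ by resampling each coordinate independently with probability
$1-\rho$. Condition on $(x_1,y_1)$. By the induction hypothesis, the
expectation is at least
$\E\big[\|a(x_1,\cdot)\|_r\|b(y_1,\cdot)\|_{r'}\big]$. By the case
$n=1$, this is at least $\|a\|_r\|b\|_{r'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Borell}]
Fix $x>0$ and let $c=1-\rho+\rho x$. The left hand side
of~(\ref{Eq:Region}) is convex in $y$, and is minimized at
$y=c^{-1/(1-r')}$. Denote the minimum by $Q(x)$. Then
\[
Q'(x)=1-x^{r-1}+\rho\big(c^{-1/(1-r')}-1\big),\qquad
Q''(x)=(1-r)x^{r-2}-\frac{\rho^2}{1-r'}\,c^{-1-1/(1-r')},
\]
and $Q(1)=Q'(1)=0$. For $r=r'=1-\rho$ we get
\[
Q''(x)=\rho\big(x^{-(1+\rho)}-c^{-(1+\rho)/\rho}\big)\ge0,
\]
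because $c\ge x^\rho$ by the arithmetic-geometric mean inequality. So
$Q\ge0$. This proves~(\ref{Eq:Region}) for $x>0$, and the case $x=0$
follows by continuity.

To see that the exponent is optimal, let $\phi$ be a bounded function
of one coordinate with mean $0$ and variance $1$, and take
$a=1+\epsilon\phi$ and $b=1-\epsilon\phi$. Then
$\langle a,T_\rho b\rangle=1-\rho\epsilon^2$, while
$\|a\|_r\|b\|_r=1-(1-r)\epsilon^2+O(\epsilon^3)$.
\end{proof}

\begin{remark}
On the uniform cube, Borell's inequality holds for all
$r,r'\in(0,1)$ with $(1-r)(1-r')=\rho^2$. For such a pair we have
$Q''(1)=0$ and $Q'''(1)=(1-r)(1-r-\rho)(1-\rho)/\rho$, so $Q$ changes
sign at $1$ unless $r=1-\rho$. The pair with equal exponents is thus
the only one of Borell's extremal pairs that is valid on all product
spaces.
\end{remark}

\section{Applications}\label{Sec:Applications}

In the proofs below, $f,g$ are increasing functions of variance $1$,
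$\gamma=\Cov(f,g)$, and
\[
F(t)=\sum_{S\ne\emptyset}t^{|S|}\E[f_Sg_S].
\]
Thus $F(0)=0$, $F(1)=\gamma$, and $F'(0)=W(f,g)$. The inequalities of
Section~\ref{Sec:Noise} will be applied to the differences of $f$ and
$g$, which are non-negative. The following lemma lets us pass between
a function and its differences.

\begin{lemma}\label{Lem:Differences}
Let $\Phi,\Psi:\Omega_i\to V$ be square integrable with mean zero.
Write $\Delta\Phi=\Phi(s)-\Phi(s')$, and similarly for $\Psi$. Then,
with integration with respect to $\mu_i\otimes\mu_i$,
\[
\E\langle\Phi,\Psi\rangle=\iint_{s>s'}\langle\Delta\Phi,\Delta\Psi\rangle,
\qquad
\E\big[|\Phi||\Psi|\big]\le3\iint_{s>s'}|\Delta\Phi||\Delta\Psi| .
\]
\end{lemma}

\begin{proof}
Let $C=\E[\Phi\otimes\Psi]$. Since the means vanish,
\begin{equation}\label{Eq:Tensor}
\int\Delta\Phi\otimes\Delta\Psi\,d\mu_i(s')=\Phi(s)\otimes\Psi(s)+C .
\end{equation}
The integrand is symmetric in $s,s'$ and vanishes for $s=s'$.
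Integrating over $s$, we get
$C=\iint_{s>s'}\Delta\Phi\otimes\Delta\Psi$, and the trace of this
identity is the first assertion. Let
$Y=\iint_{s>s'}|\Delta\Phi||\Delta\Psi|$. The Hilbert--Schmidt norm
of $C$ is at most $Y$. Taking this norm in~(\ref{Eq:Tensor}) and
integrating over $s$ gives $\E[|\Phi||\Psi|]\le2Y+Y$.
\end{proof}

Consider triples $\omega=(i,s,s')$ with $s>s'$ in $\Omega_i$, and let
$\int d\nu(\omega)$ stand for $\sum_i\iint_{s>s'}d\mu_i\,d\mu_i$.
Define a non-negative function of the coordinates other than $i$ by
\[
D_\omega f=f_{\{i\}\to s}-f_{\{i\}\to s'} .
\]
For almost every $\omega$, its Efron--Stein components are
\begin{equation}\label{Eq:Components}
(D_\omega f)_T=f_{T\cup\{i\}}(s,\cdot)-f_{T\cup\{i\}}(s',\cdot),
\qquad i\notin T .
\end{equation}
For a parameter $0<\sigma\le1$, put
\[
a_\omega=T_{\sqrt\sigma}D_\omega f\ge0,\qquad
b_\omega=T_{\sqrt\sigma}D_\omega g\ge0 .
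\]
By~(\ref{Eq:Components}) and the first part of
Lemma~\ref{Lem:Differences}, for $0\le\rho\le1$,
\begin{equation}\label{Eq:Derivative}
\int\langle a_\omega,T_\rho b_\omega\rangle\,d\nu
=\sum_{S\ne\emptyset}|S|(\sigma\rho)^{|S|-1}\E[f_Sg_S]=F'(\sigma\rho).
\end{equation}
In particular $F'\ge0$ on $[0,1]$, and so $0\le F\le\gamma$ there.
The same computation gives
$\int\|a_\omega\|_2^2d\nu=\sum_{S\ne\emptyset}|S|\sigma^{|S|-1}\|f_S\|_2^2$.
Hence for $\sigma<1$,
\begin{equation}\label{Eq:Norms}
\int\|a_\omega\|_2\|b_\omega\|_2\,d\nu\le
C_\sigma:=\max_{k\ge1}k\sigma^{k-1}.
\end{equation}
Note that $C_{1/2}=1$ and $1\le C_\sigma\le1/(1-\sigma)$.

Finally, take $\sigma=1/2$, $0<t\le1/2$, $1\le q\le2$ and
$2(q-1)/q\le\theta\le1$. We integrate~(\ref{Eq:Holder}), apply
H\"older's inequality with respect to $\nu$, and
use~(\ref{Eq:Derivative}) and~(\ref{Eq:Norms}). This yields
\begin{equation}\label{Eq:Key}
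\int K_{2t,q}(a_\omega,b_\omega)\,d\nu\le F'(t)^{1-\theta}.
\end{equation}

\subsection{Upper Bound on the Overlap on the $d$-th Level}
\label{Sec:Overlap}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Let $\bar F(t)=\sum_{d\ge1}t^dO_d(f,g)$. Take $\sigma=1/2$, fix
$0<\rho\le1/68$, and put $\theta=68\rho$. For $0<t\le\rho$,
\begin{align*}
\bar F'(t)&=\sum_i\sum_{T\not\ni i}t^{|T|}\,
\E|f_{T\cup\{i\}}g_{T\cup\{i\}}|
\le3\int\sum_T(2t)^{|T|}\,\E|(a_\omega)_T(b_\omega)_T|\,d\nu\\
&\le3\int K_{2t,1+34t}(a_\omega,b_\omega)\,d\nu
\le3F'(t)^{1-\theta}.
\end{align*}
Here we used, in order, Lemma~\ref{Lem:Differences} in the $i$-th
coordinate together with~(\ref{Eq:Components}),
Theorem~\ref{Thm:Restriction}(a), and~(\ref{Eq:Key}). Integrating
over $t$ and using H\"older's inequality, we get
\begin{equation}\label{Eq:Generating}
\sum_{d\ge1}\rho^dO_d(f,g)\le3\rho^\theta F(\rho)^{1-\theta}
\le3\gamma^{1-68\rho}.
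\end{equation}
If $\gamma=0$, all the overlaps vanish. Otherwise, for
$d\le\log(1/\gamma)$ we may choose $\rho=d/(68\log(1/\gamma))$. Then
$\gamma^{-68\rho}=e^d$, and~(\ref{Eq:Generating}) gives
\[
O_d\le3\gamma\Big(\frac{68e\log(1/\gamma)}{d}\Big)^d .
\]
As $68e<200$, this is the first assertion.

If $d>\log(1/\gamma)$, then $O_d\le1\le e^d\gamma$. So in all cases
$O_d\le A_d\gamma\log^d(e/\gamma)$, where $A_d,A_d',A_d''$ denote
constants that depend only on $d$. This implies
$O_d\le A_d'\sqrt\gamma$, and hence
$\log(e/\gamma)\le A_d''\log(e/O_d)$. Substituting this into the
previous bound gives the second assertion.
\end{proof}

To show tightness, fix $p$ and $\Lambda\ge1$, put
$\lambda=\sqrt{\Lambda/n}$, and consider on $(\{0,1\}^n,\mu_p)$ the
functions
\begin{equation}\label{Eq:Example}
\prod_{i=1}^n(1+\lambda\chi_{\{i\}})\qquad\mbox{and}\qquad
-\prod_{i=1}^n(1-\lambda\chi_{\{i\}}).
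\end{equation}
For large $n$ all the factors are positive, so both functions are
increasing. Each has variance $(1+\lambda^2)^n-1$, and their
covariance is $1-(1-\lambda^2)^n$. After normalizing the variances
and letting $n\to\infty$,
\[
\gamma\to e^{-\Lambda},\qquad
O_d\to\frac{\Lambda^d}{d!\,(e^\Lambda-1)}>
e^{-\Lambda}\Big(\frac{\Lambda}{d}\Big)^d .
\]
Thus $O_d$ can exceed $\gamma(\log(1/\gamma)/d)^d$ throughout the
range of the theorem.

\subsection{Lower Bound on the Correlation in Terms of the First Level}

Write $\varphi(x)=x/\log(e/x)$. Talagrand's theorem~\cite{Talagrand}
is the following.

\begin{theorem}[Talagrand]
There is a universal constant $c>0$ such that all increasing
$A,B\subset\{0,1\}^n$ satisfy, with respect to the uniform measure,
\[
\mu(A\cap B)-\mu(A)\mu(B)\ge c\,\varphi\Big(\sum_iI_i(A)I_i(B)\Big).
\]
\end{theorem}

\noindent For $\mu_p$ with $p\le1/2$, and $W=W(1_A,1_B)$, Keller's
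reduction gives the lower bound
$c\varphi(p\log(1/p)W)$.\footnote{This is what the argument
in~\cite[Section 3.4]{Keller} yields. The statement printed there
omits a factor $p^2$ in front of the sum.} The bound of~\cite{DNS} is
$cW/\log^2(e/W)$. Theorem~\ref{Thm:First}, applied to the normalized
indicator functions, gives for every $p$
\[
\mu_p(A\cap B)-\mu_p(A)\mu_p(B)\ge
\frac14\,\varphi\Big(p(1-p)\sum_iI_i(A)I_i(B)\Big).
\]

\begin{proof}[Proof of Theorem~\ref{Thm:First}]
We have $0\le w\le1$, and we may assume that $w>0$. Let
$\sigma,\rho\in(0,1)$ and $\tau=(1-\rho)/(1+\rho)$. Then
$\frac{\tau}{1-\rho}+\frac{1-\tau}{2}=1$, so
$\|\cdot\|_1\le\|\cdot\|_{1-\rho}^\tau\|\cdot\|_2^{1-\tau}$. Using
Theorem~\ref{Thm:Borell}, H\"older's inequality,
(\ref{Eq:Derivative}) and~(\ref{Eq:Norms}), we get
\[
w=\int\|a_\omega\|_1\|b_\omega\|_1d\nu
\le\int\langle a_\omega,T_\rho b_\omega\rangle^\tau
\big(\|a_\omega\|_2\|b_\omega\|_2\big)^{1-\tau}d\nu
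\le F'(\sigma\rho)^\tau C_\sigma^{1-\tau}.
\]
That is, $F'(\sigma\rho)\ge w(w/C_\sigma)^{2\rho/(1-\rho)}$.
Substituting $y=\rho/(1-\rho)$ and using $(1+y)^{-2}\ge e^{-2y}$,
\[
\gamma\ge F(\sigma)=\sigma\int_0^1F'(\sigma\rho)\,d\rho
\ge\sigma w\int_0^\infty\frac{(w/C_\sigma)^{2y}}{(1+y)^2}\,dy
\ge\frac{\sigma w}{2\log(eC_\sigma/w)} .
\]
The choice $\sigma=1/2$ gives the first inequality of the theorem.
The choice $\sigma=1-1/\log(e^2/w)$, for which
$C_\sigma\le\log(e^2/w)$, gives the second.

For optimality we use Talagrand's example of two threshold functions.
Fix $p$, let $Z=n^{-1/2}\sum_i\chi_{\{i\}}$, and let
$A=\{Z>t\}$ and $B=\{Z\ge-t\}$, where $t>0$. By symmetry,
$W(1_A,1_B)=\E[Z1_A]\,\E[Z1_B]$. Let $\alpha$ be the probability that
a standard Gaussian exceeds $t$. By the central limit theorem, as
$n\to\infty$ the normalized indicators satisfy
\[
\gamma\to\frac{\alpha}{1-\alpha},\qquad
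w\to\frac{e^{-t^2}}{2\pi\alpha(1-\alpha)} .
\]
As $t\to\infty$, these limits are asymptotic to $\alpha$ and to
$t^2\alpha$, while $\log(1/w)\sim t^2/2$. Hence
$\gamma\sim w/(2\log(1/w))$.
\end{proof}

\subsection{Stability of Harris' Inequality}

\begin{proof}[Proof of Theorem~\ref{Thm:Stability}]
Since $F'\ge0$ and $\int_0^1F'=\gamma$, there is
$t\in[\frac1{2000},\frac1{1000}]$ with $F'(t)\le2000\gamma$. Define
\[
\Gamma_if(x)=\Big(\sum_{S\ni i}t^{|S|-1}f_S(x)^2\Big)^{1/2},
\]
and define $\Gamma_ig$ in the same way. Take $\sigma=1/2$. With all
the coordinates but the $i$-th fixed, the vector
$\Phi(s)=\big(t^{|T|/2}f_{T\cup\{i\}}(s,\cdot)\big)_{T\not\ni i}$ has
mean zero and norm $\Gamma_if$. By~(\ref{Eq:Components}),
$|\Delta\Phi|=\mathcal{S}_{2t}a_\omega$. The exponent
$q=1+7\sqrt{2t}$ is less than $4/3$, so~(\ref{Eq:Key}) applies with
$\theta=1/2$. By Lemma~\ref{Lem:Differences} and
Theorem~\ref{Thm:Restriction}(b),
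\begin{equation}\label{Eq:Local}
\sum_i\E[\Gamma_if\cdot\Gamma_ig]
\le3\int\E[\mathcal{S}_{2t}a_\omega\cdot\mathcal{S}_{2t}b_\omega]\,d\nu
\le3\sqrt{F'(t)}\le2000\sqrt\gamma .
\end{equation}
Let $J(x)=\{i:\Gamma_if(x)\ge\Gamma_ig(x)\}$. The expression inside
the expectation in~(\ref{Eq:Stability}) is at most
\[
t^{1-d}\Big(\sum_{i\notin J(x)}\Gamma_if(x)^2
+\sum_{i\in J(x)}\Gamma_ig(x)^2\Big)
\le2000^{d-1}\sum_i\Gamma_if(x)\,\Gamma_ig(x),
\]
so~(\ref{Eq:Stability}) follows from~(\ref{Eq:Local}). On the uniform
cube the functions $|f_S|$ and $|g_S|$ are constant, and hence so is
$J$.
\end{proof}

The functions~(\ref{Eq:Example}) show that the range of $d$ is
optimal up to a constant factor. They satisfy $|f_S|=|g_S|$, and
every non-empty $S$ with $|S|\le d$ appears in at least one of the
two sums in~(\ref{Eq:Stability}). So for any $J$, the left hand side
is at least $\sum_{1\le|S|\le d}\|f_S\|_2^2$. For
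$d=\lceil2\Lambda\rceil$, which is about $2\log(1/\gamma)$, this
tends to $1$ when $n\to\infty$ and then $\Lambda\to\infty$.

\medskip

Following~\cite{BKS}, a sequence of functions $g^k$ of variance $1$
is called \emph{noise stable} if
$\sup_k\sum_{|S|>d}\|g^k_S\|_2^2\to0$ as $d\to\infty$. This holds in
particular when the total influences $\sum_S|S|\,\|g_S^k\|_2^2$ are
bounded, as they are for an event at a coarse threshold. If one of
the two sequences is noise stable, our necessary conditions for a
small covariance are also sufficient.

\begin{proposition}\label{Prop:Equivalence}
Let $f^k,g^k$ be increasing functions of variance $1$ on a product
space that may depend on $k$, and assume that the sequence $g^k$ is
noise stable. The following are equivalent as $k\to\infty$:
\begin{itemize}
\item[(1)] $\Cov(f^k,g^k)\to0$;
\item[(2)] there are maps $J^k$ for which the left hand side
of~(\ref{Eq:Stability}) tends to $0$ for every fixed $d$;
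\item[(3)] $O_d(f^k,g^k)\to0$ for every fixed $d\ge1$;
\item[(4)] $\sum_{S\ne\emptyset}\E|f^k_Sg^k_S|\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Theorem~\ref{Thm:Stability} shows that (1) implies (2). If the left
hand side of~(\ref{Eq:Stability}) equals $\eta$, then
$O_d\le2\sqrt\eta$ by the Cauchy--Schwarz inequality, because at every
$x$ each set of size $d$ appears in one of the two sums. So (2)
implies (3). Next,
$\sum_{j>d}O_j\le(\sum_{|S|>d}\|g^k_S\|_2^2)^{1/2}$, so (3) and noise
stability imply (4). Finally, (4) implies (1) by the triangle
inequality.
\end{proof}

\subsection{Correlation Between Increasing Functions of a Random Graph}

Identify the random graph $G(m,p)$ with the $p$-biased cube indexed
by the edges of the complete graph on $m$ vertices. Let $H$ be a
graph with at least one edge, at most $m$ vertices, and no isolated
vertices. Its \emph{signed count} is
\[
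Z_H=N_H^{-1/2}\sum_{S\cong H}\chi_S,
\]
where $N_H$ is the number of terms in the sum. When $H$ is an edge,
$Z_H$ is the normalized number of edges. For functions that are
invariant under relabeling the vertices, Talagrand's inequality thus
says that two increasing functions which are correlated with the
number of edges are correlated with each other. This remains true for
every $H$, uniformly in $p$.

\begin{proposition}\label{Prop:Graphs}
Let $f,g$ be increasing functions of $G(m,p)$ that have variance $1$
and are invariant under relabeling the vertices. Let $H$ have $d$
edges, and put $\theta_H=|\E[fZ_H]\,\E[gZ_H]|$. Then
\[
\Cov(f,g)\ge c_d\,\frac{\theta_H}{\log^d(e/\theta_H)},
\]
where $c_d>0$ depends only on $d$. For sequences of such functions
with an arbitrary $p=p(m)$, one of which is noise stable, the
covariance tends to $0$ if and only if $\theta_H\to0$ for every fixed
$H$.
\end{proposition}

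\begin{proof}
By invariance, $\E[fZ_H]=N_H^{1/2}\hat f(S)$ for every $S\cong H$,
and similarly for $g$. Hence $O_d(f,g)=\sum_H\theta_H$, where the sum
runs over the isomorphism types with $d$ edges. The first assertion
follows from Theorem~\ref{Thm:Main}, as $x/\log^d(e/x)$ increases on
$(0,1]$. The second follows from Proposition~\ref{Prop:Equivalence},
as the number of types is bounded in terms of $d$.
\end{proof}

Random graphs also show that $J$ must be allowed to depend on $x$ in
Theorem~\ref{Thm:Stability}. Let $p=1/m$, and let $f$ and $g$ be the
centered and normalized numbers of triangles and of $4$-cycles. In
the expansion of either count, the copies of a subgraph of the cycle
with $v$ vertices and $j\ge1$ edges carry total weight
$\Theta(m^{j-v})$. This is $O(1/m)$ for every proper subgraph. So
$f-Z_{C_3}$ and $g-Z_{C_4}$ tend to $0$ in $L^2$, and $\gamma\to0$.
A fixed set $J$ satisfying~(\ref{Eq:Stability}) with $d=4$ would have
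to contain almost all the triangles, and hence almost all the edges.
It would also have to be disjoint from almost all the $4$-cycles,
which is impossible.

\section{Discussion}\label{Sec:Discussion}

Talagrand's proof~\cite{Talagrand} is an induction based on a lemma
that bounds the second Fourier level by the first. The lemma was
extended to all levels by Benjamini, Kalai and Schramm~\cite{BKS},
and was made quantitative by Keller and Kindler~\cite{KK}. On the
uniform cube, estimates of the type of Theorems~\ref{Thm:Main}
and~\ref{Thm:Stability} can be approached along that route. For small
$p$ the first level does not control the others, as the triangle
example shows, and the biased versions in~\cite{Keller,Thesis,KK}
have constants that depend on $p$. Global
hypercontractivity~\cite{KLLM,KLM} gives estimates that are
independent of $p$, for functions whose norms are not much increased
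by small restrictions. We make no assumption of this kind. In
Theorem~\ref{Thm:Restriction}, restrictions that enlarge both
functions contribute to both sides of the inequality.

Several ingredients of our proofs have earlier sources. The
monotonicity of $F$ was used by Kalai, Keller and Mossel~\cite{KKM}.
De, Nadimpalli and Servedio~\cite{DNS} combined it with an extremal
bound for power series; that method sees only the signed sums
$\sum_{|S|=d}\E[f_Sg_S]$. Keller, Mossel and Sen~\cite{KMS} applied
reverse hypercontractivity to $F'$ on the uniform cube and in
Gaussian space, and obtained a correlation bound different from
Talagrand's. Applying some noise to the derivatives before
interpolating is a device from semigroup proofs of influence
inequalities; see~\cite{CEL}. The two-function form of Borell's
inequality and its use for pairs of sets appear in~\cite{MORSS}.
Lemma~\ref{Lem:Convexity} is a variant of the $2$-uniform convexity
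of $L^q$~\cite{BCL}, with a remainder that also detects rare large
deviations. The square function, and sets of significant coordinates
that depend on the point, were used by Bourgain~\cite{Bourgain} in
the study of sharp thresholds.

Other correlation bounds that involve higher levels are due to
Eldan~\cite{Eldan}, who used the second level, and to
Chang~\cite{Chang} and Chang, Liu and Liu~\cite{CLL}, who bounded the
covariance of increasing Boolean functions from below by a multiple
of $\sum_S|S|\hat f(S)^2\hat g(S)^2$. The last bound has no
logarithmic loss, but it is of degree four in the coefficients, and
it is small when the weight on a fixed level is spread over many
sets. It is not comparable with Theorem~\ref{Thm:Main}.

\medskip

Our results have two limitations that cannot be removed. First, they
say nothing about levels far above $\log(1/\gamma)$. The
functions~(\ref{Eq:Example}) have total overlap $1$ and arbitrarily
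small covariance, so Proposition~\ref{Prop:Equivalence} is false
without noise stability. Second, on the continuous cube
$\E|f_Sg_S|$ cannot be replaced by $\|f_S\|_2\|g_S\|_2$, although the
two agree on the discrete cube. Already for $n=1$, the normalized
indicators of $(1-\epsilon,1]$ and $(\epsilon,1]$ have covariance
$\epsilon/(1-\epsilon)$.

\medskip

We have not found the optimal constants in Theorems~\ref{Thm:Main}
and~\ref{Thm:Restriction}. The functions $1\pm\epsilon\phi$ show that
Theorem~\ref{Thm:Restriction}(a) requires $q\ge(1+\rho)/(1-\rho)$,
and we do not know whether this exponent suffices for small $\rho$. A
broader question is whether Theorem~\ref{Thm:Main} has an analogue
for non-product measures that satisfy the FKG inequality. Our
induction uses independence at every step.

\begin{thebibliography}{99}

\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform
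convexity and smoothness inequalities for trace norms,
\emph{Invent. Math.} 115 (1994).

\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm, Noise
sensitivity of Boolean functions and applications to percolation,
\emph{Publ. Math. IH\'ES} 90 (1999).

\bibitem{Borell} C. Borell, Positivity improving operators and
hypercontractivity, \emph{Math. Z.} 180 (1982).

\bibitem{Bourgain} J. Bourgain, Appendix to: E. Friedgut, Sharp
thresholds of graph properties, and the $k$-SAT problem,
\emph{J. Amer. Math. Soc.} 12 (1999).

\bibitem{Chang} F. Chang, A spectral correlation inequality for
increasing Boolean functions, arXiv:2606.08958.

\bibitem{CLL} F. Chang, H. Liu and M. Liu, The sharp diagonal
spectral correlation inequality on the discrete cube,
arXiv:2606.32024.

\bibitem{CEL} D. Cordero-Erausquin and M. Ledoux, Hypercontractive
measures, Talagrand's inequality, and influences, in \emph{Geometric
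Aspects of Functional Analysis}, Lecture Notes in Math. 2050,
Springer, 2012.

\bibitem{DNS} A. De, S. Nadimpalli and R. A. Servedio, Quantitative
correlation inequalities via semigroup interpolation,
arXiv:2012.12216.

\bibitem{ES} B. Efron and C. Stein, The jackknife estimate of
variance, \emph{Ann. Statist.} 9 (1981).

\bibitem{Eldan} R. Eldan, Second-order bounds on correlations between
increasing families, arXiv:1912.11641.

\bibitem{Harris} T. E. Harris, A lower bound for the critical
probability in a certain percolation process, \emph{Proc. Cambridge
Philos. Soc.} 56 (1960).

\bibitem{KKM} G. Kalai, N. Keller and E. Mossel, On the correlation
of increasing families, arXiv:1511.04600.

\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer,
Hypercontractivity for global functions and sharp thresholds,
arXiv:1906.05568.

\bibitem{Keller} N. Keller, A simple reduction from a biased measure
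on the discrete cube to the uniform measure, arXiv:1001.1167.

\bibitem{Thesis} N. Keller, \emph{Influences of Variables on Boolean
Functions}, Ph.D. thesis, Hebrew University of Jerusalem, 2009.

\bibitem{KK} N. Keller and G. Kindler, Quantitative relation between
noise sensitivity and influences, arXiv:1003.1839.

\bibitem{KLM} N. Keller, N. Lifshitz and O. Marcus, Sharp
hypercontractivity for global functions, arXiv:2307.01356.

\bibitem{KMS} N. Keller, E. Mossel and A. Sen, Geometric influences
II: correlation inequalities and noise sensitivity, arXiv:1206.1210.

\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and
B. Sudakov, Non-interactive correlation distillation, inhomogeneous
Markov chains, and the reverse Bonami--Beckner inequality,
\emph{Israel J. Math.} 154 (2006).

\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, On reverse
hypercontractivity, \emph{Geom. Funct. Anal.} 23 (2013).

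\bibitem{Talagrand} M. Talagrand, How much are increasing sets
positively correlated?, \emph{Combinatorica} 16 (1996).

\end{thebibliography}

\end{document}
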